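\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\dd}{|\partial|}
\newcommand{\const}{\mathrm{const}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Universal large deviations of bulk level counts in the nonergodic phase of the $\beta$-ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Dyson index $\beta=N^{-\gamma}$ with $0<\gamma<1$, the spectrum of the $\beta$-ensemble changes from Poisson-like to rigid on a critical scale of $1/\beta$ level spacings. We determine the distribution of the number of levels on this scale to leading exponential order, and prove that it is universal. The results hold whenever $N\beta\to\infty$ and $\beta\ln N\to0$, for every locally Lipschitz potential obeying a growth condition, at any energy near which the equilibrium density is continuous and positive. The cumulant generating function is obtained exactly from a Schr\"odinger equation with a Lorentzian potential. In particular, a submacroscopic window of $s/\beta$ spacings is empty with probability $\exp[-(1+o(1))G(s)/\beta]$, where $G$ is explicit and interpolates between the laws of Poisson and Dyson. The generating function is an exact superposition of those of weakly disordered Anderson chains. The main tool is an estimate at finite $N$: for $\beta\le1/4$ and any weight that is regular on a polynomially small scale, the averaged density of states agrees with mean-field theory up to a factor $e^{O(\beta\ln N)}$ at every energy.
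\end{abstract}

\maketitle

%=================================
\section{Introduction}
%=================================
The energy levels of a disordered quantum system record how its eigenstates overlap. Ergodic states produce a rigid spectrum, whereas states localized far from one another produce independent levels. A sharp way to compare the two is to count the levels in a window. A window of $L\gg1$ mean spacings is empty with probability $e^{-L}$ in a Poisson spectrum, and with probability roughly $\exp(-\beta\pi^2L^2/16)$ in a spectrum with fixed Dyson index $\beta$~\cite{Dyson,VVgap}. For the classical ensembles, the whole counting distribution is known through Fredholm determinants~\cite{Gaudin,JMMS}.

The $\beta$-ensemble connects these two behaviors. Its levels have the joint density
\begin{equation}\label{eq:jpdf}
\frac1Z\prod_{i<j}|E_i-E_j|^\beta\prod_{i=1}^Nw(E_i),
\end{equation}
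usually with $w=e^{-N\beta V/2}$. For $V=E^2$ they are the energies of a disordered chain whose hopping grows along the lattice~\cite{DE}. The regime $\beta=N^{-\gamma}$, $0<\gamma<1$, was identified as a nonergodic extended phase in Refs.~\cite{DG,DGK}. Roy, Das, Ghosh and Khaymovich~\cite{Roy} studied its critical energy scale $\Ecal_c\sim1/\beta$, measured in level spacings. They found numerically that the number variance is linear below $\Ecal_c$ and logarithmic above it. To explain this, they cut the chain into Anderson models and approximated the spectrum by a superposition of about $1/\beta$ independent spectra of the Gaussian orthogonal ensemble (GOE). Their work raises three questions. What is the actual law of the levels on the critical scale? Does it depend on the Gaussian potential? In what sense is the mapping to the Anderson model exact?

Earlier rigorous work on small $\beta$ concerns typical fluctuations. Poisson statistics on the scale of one spacing is known in several settings~\cite{AD,BGP,Lambert}. Dworaczek Guera, Lambert and Peilen~\cite{DLP} proved mesoscopic central limit theorems below, at and above the critical scale, for analytic one-cut potentials and smooth test functions. Large deviations of level counts are known at fixed $\beta$ as the window grows~\cite{VVgap,HV}, where the Coulomb energy dominates the entropy. On the critical scale the two are of the same order.

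In this work we answer the three questions to leading exponential order. Assume that $N\beta\to\infty$ and $\beta\ln N\to0$, which covers all $0<\gamma<1$. Let $V$ be locally Lipschitz and confining, and choose an energy near which the equilibrium density is continuous and positive. The precise conditions are (A)--(C) of Sec.~\ref{sec:critical}. Let $\Ncal(s)$ be the number of levels in a window of $s/\beta$ mean spacings around this energy. We prove that
\begin{equation}\label{eq:intro}
\lim_{N\to\infty}\beta\ln\mean{e^{\theta\Ncal(s)}}=2\int_0^{\pi s/4}\Lambda(c,\theta)\,\frac{dc}{c},
\qquad\text{where}\qquad
\prod_{n\ge0}\Big(1+\frac{\Lambda(c,\theta)}{\lambda_n(c)}\Big)=e^\theta
\end{equation}
and $\Lambda>-\lambda_0$. Here $\lambda_0(c)<\lambda_1(c)<\cdots$ are the depths $\lambda$ at which the well $-\lambda/(1+x^2)$ has a bound state of energy $-c^2$. The ground state alone gives the gap probability, on every submacroscopic scale. We also show that $\Lambda$ is the generating function, per unit length, for counting the levels of a weakly disordered Anderson chain. Thus Eq.~\eqref{eq:intro} is an exact form of the mapping in Ref.~\cite{Roy}, and it holds for potentials that are neither Gaussian, nor analytic, nor one-cut.

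The proof rests on a pointwise comparison between the averaged density of states (DOS) and its mean-field approximation, with relative error $O(\beta\ln N)$. The closest earlier estimate known to us is for the bulk of the planar Coulomb gas~\cite{PPT}. Its error is $O(\beta N^{1/2+\epsilon})$, which is small only for $\gamma>1/2$. We reach every $\gamma>0$ by applying a reverse Cauchy--Schwarz inequality to two inserted charges. That inequality belongs to the theory of log-concave, or Lorentzian, polynomials~\cite{ALOV,BH}, which Zhang~\cite{Zhang} recently applied to the Gaussian $\beta$-ensemble.

Section~\ref{sec:model} proves the comparison with mean-field theory, and Sec.~\ref{sec:critical} deduces universality on the critical scale. In Sec.~\ref{sec:count} we solve the limiting equation and obtain the gap probability and the number variance. Section~\ref{sec:anderson} treats the Anderson chain, and Sec.~\ref{sec:discuss} discusses the scope of the results.

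%=================================
\section{$\beta$-ensemble}\label{sec:model}
%=================================
In this section the weight $w\ge0$ in Eq.~\eqref{eq:jpdf} is general. Put $\alpha=(N-1)\beta$. The substitution $E=\tan(\vartheta/2)$, $x=e^{i\vartheta}$, turns Eq.~\eqref{eq:jpdf} into a gas of the same form on the unit circle, with the weight
\[
\hat w(x)=(1+E^2)^{1+\alpha/2}\,w(E).
\]
For $M\ge1$, we call $w$ \emph{$M$-regular} if $\hat w$ is bounded, is not almost everywhere zero, and almost every $x$ lies in a closed arc of length $1/M$ on which $\hat w\ge\hat w(x)/M$ almost everywhere. The arc may lie on one side of $x$, so jumps and hard walls are allowed.

Let $p_w$ be the averaged DOS, that is, the probability density of $E_1$. Its mean-field approximation $q_w$ is the probability density that solves the Poisson--Boltzmann equation
\begin{equation}\label{eq:PB}
q(E)=\const\cdot w(E)\exp\Big(\alpha\int\ln|E-E'|\,q(E')\,dE'\Big),
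\end{equation}
with $(1+E^2)q$ bounded. It is also called the thermal equilibrium density. We check below that it exists and is unique.

\begin{theorem}\label{thm:dos}
There is an absolute constant $C_0$ with the following property. If $N\ge2$, $0<\beta\le1/4$ and $w$ is $M$-regular, then
\begin{equation}\label{eq:dos}
e^{-\delta}q_w\le p_w\le e^{\delta}q_w\quad\text{on }\R,\qquad \delta=C_0\,\beta\ln(NM).
\end{equation}
\end{theorem}

Both Eq.~\eqref{eq:PB} and the ratio $p_w/q_w$ keep their form under the substitution above. For the rest of this section we therefore work on the circle and write $w$ for $\hat w$. Densities refer to arc length, and $|x-x'|$ is the chord. We put $U_\sigma(x)=\int\ln|x-x'|\,\sigma(x')\,dx'$. On the circle, and later on the line, $\dd$ denotes the Fourier multiplier $|k|$ and $(\cdot,\cdot)$ the $L^2$ product. For $\sigma$ of total mass zero, $\dd U_\sigma=-\pi\sigma$.

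\subsection{Mean-field equation}

We begin with a maximum principle. A related one for Coulomb gases in higher dimensions is used in Ref.~\cite{AS}.

\begin{lemma}\label{lem:max}
Let $p,q$ be bounded probability densities with $p=q\,e^{g-\varphi}$, where $\varphi=\const-\alpha U_{p-q}$ and $g_-\le g\le g_+$ for two constants $g_\pm$. Then $g_-\le\varphi\le g_+$ everywhere.
\end{lemma}

\begin{proof}
Since $\dd\varphi=\pi\alpha(p-q)$, the function $\varphi$ lies in $H^1$ and is continuous. Let $\chi=(\varphi-g_+)_+$. We have $p\le q$ wherever $\chi>0$. Hence
\[
0\ge(\chi,\dd\varphi)=\frac1{2\pi}\iint\frac{[\chi(x)-\chi(x')][\varphi(x)-\varphi(x')]}{|x-x'|^2}\ge\frac1{2\pi}\iint\frac{[\chi(x)-\chi(x')]^2}{|x-x'|^2}.
\]
So $\chi$ is constant. A positive constant would give $\int p<\int q$, and therefore $\chi=0$. The lower bound is symmetric.
\end{proof}

Taking $g=0$ shows that Eq.~\eqref{eq:PB} has at most one solution. For existence, consider the map $q\mapsto we^{\alpha U_q}/\int we^{\alpha U_q}$. We have $U_q\le\ln2$ and $\int wU_q\ge-C\|w\|_\infty$. By Jensen's inequality, the image is bounded by a constant independent of $q$. On densities obeying this bound the potentials $U_q$ are equicontinuous, so the map is continuous and compact in $L^2$. Schauder's theorem gives a fixed point.

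For a bounded probability density $q$, let $\mathcal S_w(q)=\frac\alpha2(q,U_q)-\int q\ln(q/w)$. Substitution of Eq.~\eqref{eq:PB} gives
\begin{equation}\label{eq:excess}
\mathcal S_w(q_w)-\mathcal S_w(q)=\int q\ln\frac q{q_w}-\frac\alpha2\,(q-q_w,U_{q-q_w})\ge0.
\end{equation}
Thus $\mathcal F[w]=\mathcal S_w(q_w)$ is the maximum of $\mathcal S_w$. For bounded $f$, the function $t\mapsto\mathcal F[we^{tf}]$ is then convex with subgradient $\int fq_{we^{tf}}$. This gives the first of the identities
\begin{equation}\label{eq:tilt}
\mathcal F[we^{\tau f}]-\mathcal F[w]=\int_0^\tau dt\int fq_{we^{tf}},\qquad
\ln\mean{e^{\tau\sum_if(x_i)}}=N\int_0^\tau dt\int fp_{we^{tf}}.
\end{equation}
The second follows by differentiating the partition function.

\subsection{Two inserted charges}

For a nonzero weight $v\ge0$ in $L^1$ and an integer $n\ge0$, define
\[
B_n^v(a,b)=|a-b|^\beta\int\prod_{i<j}|x_i-x_j|^\beta\prod_{j=1}^n|a-x_j|^\beta|b-x_j|^\beta\,v(x_j)\,dx_j .
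\]
We use the same symbol for the bilinear form with this kernel. The next lemma is a continuous version of the Lorentzian property in Refs.~\cite{ALOV,BH,Zhang}. We include a proof by the method of Refs.~\cite{Oppenheim,SvH}.

\begin{lemma}\label{lem:AF}
Let $0<\beta\le2$. For real $\mu,\nu\in L^1$ with $\nu\ge0$,
\begin{equation}\label{eq:AF}
B_n^v(\mu,\nu)^2\ge B_n^v(\mu,\mu)\,B_n^v(\nu,\nu).
\end{equation}
\end{lemma}

\begin{proof}
If Eq.~\eqref{eq:AF} fails, the form is positive definite on the plane spanned by $\mu$ and $\nu$. It therefore suffices to show that the form is nonpositive on a hyperplane. For $n=0$ this is Schoenberg's theorem~\cite{Schoenberg}: $\iint|a-b|^\beta\mu(a)\mu(b)\le0$ when $\int\mu=0$.

Let $n\ge1$, and let $x_1,x_2,x_3$ be three particles of the gas with $n+2$ particles and weight $v$. The pair $(x_1,x_2)$ has density proportional to $B_n^v\,v\otimes v$. Given $x_3$, its density is proportional to $B_{n-1}^{v'}\,v'\otimes v'$, where $v'=|x_3-\cdot|^\beta v$. For bounded real $g$, the induction hypothesis with $\mu=gv'$ and $\nu=v'$ gives
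\[
\mean{g(x_1)g(x_2)\mid x_3}\le\mean{g(x_1)\mid x_3}^2 .
\]
The operator $Pg(x)=\mean{g(x_2)\mid x_1=x}$ is a self-adjoint contraction in $L^2$ of the one-particle law. Averaging the last inequality gives $P\le P^2$, so the spectrum of $P$ lies in $[-1,0]\cup\{1\}$. If $Pg=g$, then $g(x_1)=g(x_2)$ almost surely, which forces $g$ to be constant. Hence $B_n^v(gv,gv)\le0$ whenever $\mean{g(x_1)}=0$.

This proves Eq.~\eqref{eq:AF} when $|\mu|$ and $\nu$ are bounded by a multiple of $v$. In general, replace $v$ by $v+\eta(|\mu|+\nu)$ and let $\eta\downarrow0$.
\end{proof}

\subsection{Density of states}

Assume the hypotheses of Theorem~\ref{thm:dos}. In this subsection $C$ denotes absolute constants. Write $\mean{\cdot}_x$ for the gas of $N-1$ particles with weight $|x-\cdot|^\beta w$. This is the original gas conditioned to have a particle at $x$.

\begin{lemma}\label{lem:crude}
There is $K=CN^4M^2\ge1$ such that, for all $x$ and $k$, the joint density of any $k$ particles under $\mean{\cdot}_x$ is at most $(K/N)^k$.
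\end{lemma}

\begin{proof}
By the chain rule, it suffices to bound by $K/N$ the density $w\Pi^\beta/\int w\Pi^\beta$, where $\Pi(z)=\prod_{j=1}^{N-1}|z-x_j|$ and the $x_j$ are arbitrary. For almost every $z$ there is an arc $I\ni z$ of length $1/(NM)$ on which $w\ge w(z)/M$. Measure the angle $\vartheta$ from the midpoint of $I$ and put $t=\tan(\vartheta/2)$. Then $\Pi=(1+t^2)^{-(N-1)/2}|Q(t)|$ for a real polynomial $Q$ of degree less than $N$. The prefactor lies in $[\frac12,1]$ on $I$.

Markov's inequality states that $\max|Q'|\le2N^2\ell^{-1}\max|Q|$ on an interval of length $\ell$. Near the maximum of $|Q|$ we therefore find a subarc of length at least $1/(CN^3M)$ on which $\Pi\ge\Pi(z)/4$. Hence $\int w\Pi^\beta\ge w(z)\Pi(z)^\beta/(CN^3M^2)$.
\end{proof}

Let $\Phi(a)=\beta\sum_{j=1}^{N-1}\ln|a-x_j|$ be the potential of the conditioned gas. The key step is that differences of $\Phi$ hardly fluctuate.

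\begin{lemma}\label{lem:pot}
For all $x,x'$, the difference $D=\Phi(x)-\Phi(x')$ satisfies
\[
0\le\ln\mean{e^D}_{x'}-\mean{D}_{x'}\le C_0\,\beta\ln(NM).
\]
\end{lemma}

\begin{proof}
The lower bound is Jensen's inequality. For the upper bound, apply Lemma~\ref{lem:AF} with $n=N-1$ and $v=|x-\cdot|^{-\beta}w$. Up to a constant factor, the kernel is
\[
B(a,b)=|a-b|^\beta\mean{e^{\Phi(a)+\Phi(b)-\Phi(x)-\Phi(x')}}_{x'} .
\]
Let $\epsilon=K^{-2}$. Let $\mu$ and $\nu$ be the uniform probability densities on the arcs of length $\epsilon$ centered at $x$ and $x'$. Put $\omega_a(z)=(\epsilon/|a-z|)^{1/2}$, so that $K\int\omega_a\le C$.

For $a$ in the first arc and $b$ in the second,
\[
\Big(\frac{|a-z|\,|b-z|}{|x-z|\,|x'-z|}\Big)^{1/4}\le1+\omega_x(z)+\omega_{x'}(z).
\]
Expanding the product and using Lemma~\ref{lem:crude}, we find $\mean{\prod_j[1+\omega_x(x_j)+\omega_{x'}(x_j)]}_{x'}\le e^{C}$. Since $4\beta\le1$, Jensen's inequality gives
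\[
\ln B(\mu,\nu)\le C\beta .
\]

If $|a-a'|\le\epsilon$, then $\big|\ln|a-z|-\ln|a'-z|\big|\le\omega_a(z)+\omega_{a'}(z)$. By Lemma~\ref{lem:crude}, the mean of $|\Phi(a)-\Phi(a')|$ is at most $C\beta$ in every conditioned gas. Now write the kernel in the two forms
\[
B(a,b)=|a-b|^\beta\mean{e^D}_{x'}\mean{e^{\Phi(a)+\Phi(b)-2\Phi(x)}}_x
=|a-b|^\beta\mean{e^{-D+\Phi(a)+\Phi(b)-2\Phi(x')}}_{x'} .
\]
Apply Jensen's inequality jointly in $a$, $b$ and the particles. The first and second forms give, respectively,
\[
\ln B(\mu,\mu)\ge\ln\mean{e^D}_{x'}+\beta\ln\epsilon-C\beta,\qquad
\ln B(\nu,\nu)\ge-\mean{D}_{x'}+\beta\ln\epsilon-C\beta .
\]
Equation~\eqref{eq:AF} now yields $\ln\mean{e^D}_{x'}-\mean{D}_{x'}\le4\beta\ln K+C\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dos}]
Integrating out $N-1$ particles gives $p_w=we^u$, with $u$ continuous and
\[
u(x)-u(x')=\ln\mean{e^{\Phi(x)-\Phi(x')}}_{x'}.
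\]
Apply Lemma~\ref{lem:pot} and integrate against $p_w(x')\,dx'$. This integration undoes the conditioning, so $\int\mean{\Phi(x)}_{x'}p_w(x')\,dx'=\alpha U_{p_w}(x)$. We obtain
\[
u=\const+\alpha U_{p_w}+g,\qquad 0\le g\le\delta .
\]
Comparison with Eq.~\eqref{eq:PB} gives $p_w=q_we^{g-\varphi}$ with $\varphi=\const-\alpha U_{p_w-q_w}$. By Lemma~\ref{lem:max}, $0\le\varphi\le\delta$, and so $|g-\varphi|\le\delta$.
\end{proof}

%=================================
\section{Critical energy scale}\label{sec:critical}
%=================================
We return to the line and take $w=e^{-N\beta V/2}$. The equilibrium measure $\mu_V$ is the probability measure that minimizes $\int V\,d\mu-\iint\ln|E-E'|\,d\mu\,d\mu$. We fix $V$ and an energy $E_0$, and make three assumptions.
\begin{enumerate}
\item[(A)] $N\beta\to\infty$ and $\beta\ln N\to0$ as $N\to\infty$.
\item[(B)] $V$ is locally Lipschitz, and there is $\epsilon_0>0$ with $EV'(E)\ge2+\epsilon_0$ for almost all large $|E|$.
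\item[(C)] In a neighborhood of $E_0$, the measure $\mu_V$ has a continuous positive density $\varrho$.
\end{enumerate}
Under (B), $\mu_V$ exists, is unique and has compact support~\cite{ST}. The model of Ref.~\cite{Roy} is, after rescaling, the case $V=E^2$. There (C) holds for $|E_0|<\sqrt2$.

The unfolded levels are $\Ecal_i=N\varrho(E_0)(E_i-E_0)$. We measure them in units of the critical scale by setting $y=\beta\Ecal$. For a bounded Borel function $f$ with compact support, define $F=\sum_if(\beta\Ecal_i)$ and
\begin{equation}\label{eq:Psi}
\Psi(f)=\min_{\varphi\in H^1(\R)}\Big\{\frac1{2\pi}(\varphi,\dd\varphi)+\int\big(e^{f-\varphi}-1+\varphi\big)\,dy\Big\}.
\end{equation}
This is the dual form, at small $\beta$, of the continuum model with which Dyson estimated large gaps~\cite{Dyson}. It contains no trace of $V$ or $E_0$.

\begin{theorem}\label{thm:univ}
Assume (A)--(C), and let $f$ be real, bounded, Borel and compactly supported.

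(i) $\beta\ln\mean{e^F}\to\Psi(f)$. Moreover, $\beta F$ satisfies a large deviation principle with speed $1/\beta$ and rate function $n\mapsto\sup_\theta[\theta n-\Psi(\theta f)]$.

(ii) If also $\beta\ln^2N\to0$, then $\sqrt\beta\,(F-\mean F)$ converges, with all moments, to a centered Gaussian of variance
\begin{equation}\label{eq:var}
\frac1{2\pi}\int\frac{|k|}{|k|+\pi}\,|\hat f(k)|^2\,dk,\qquad \hat f(k)=\int f(y)e^{-iky}\,dy .
\end{equation}
\end{theorem}

Part (ii) is a by-product. The limit~\eqref{eq:var} was proved in Ref.~\cite{DLP} for $f\in C_c^3$ and analytic one-cut regular $V$, in the range $N^{-1+\kappa}\ll\beta\ll(\ln N)^{-1-\kappa}$.

From now on, constants may depend on $V$, $E_0$ and $f$. We first check that Theorem~\ref{thm:dos} applies. By (B), there is $L>|E_0|+2$ such that, for large $N$, the weight $\hat w$ decreases with $|E|$ on $|E|\ge L$. On $|E|\le L+1$, the function $\ln\hat w$ is $CN$-Lipschitz. Hence $w$ is $CN$-regular, and so is $we^{tf}$ for $|t|\le1$, where $f$ is evaluated at $y$. For $|E|\le L$ the arc can be chosen on either side. Therefore $we^{\theta\one_A}$ is also $CN$-regular, uniformly over $\theta\le0$ and intervals $A\subset[E_0-1,E_0+1]$. In all these cases $\delta=O(\beta\ln N)\to0$.

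\subsection{Local density}

\begin{lemma}\label{lem:local}
Under (A)--(C), $q_w\to\varrho$ uniformly in a neighborhood of $E_0$.
\end{lemma}

\begin{proof}
Write $q=q_w$.

\emph{Weak convergence.} On the circle, $q$ minimizes
\[
\int\hat V_Nq-(q,U_q)+\frac2\alpha\int q\ln q,\qquad \hat V_N=-\frac2\alpha\ln\hat w.
\]
Let $\hat V=V-\ln(1+E^2)$. By (B), $\hat V\ge\frac{\epsilon_0}2\ln(1+E^2)-C$. It follows that $\hat V_N\ge(1-o(1))\hat V-o(1)$. Also $\hat V_N\to\hat V$ uniformly on bounded sets of energies, and $\int q\ln q\ge-\ln2\pi$. Compare $q$ with smooth mollifications of $\mu_V$, whose energies tend to that of $\mu_V$. By lower semicontinuity, every weak limit point of $q$ minimizes $\int\hat V\,d\mu-\iint\ln|x-x'|\,d\mu\,d\mu$. Up to a constant, this is the functional that defines $\mu_V$. Thus $q\to\mu_V$ weakly.

\emph{Potentials.} Let $J$ be a compact interval centered at $E_0$ inside the open set of (C). The logarithmic potential of $\mu_V$ is continuous on $J$, where it equals $V/2+\const$ by the Euler--Lagrange equation~\cite{ST}. Equation~\eqref{eq:PB} therefore reads
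\begin{equation}\label{eq:h}
\ln q=\alpha h-\beta V/2\quad\text{on }J,\qquad h=U_q-U_{\mu_V}+c_N,
\end{equation}
with a constant $c_N$. Here we use the potentials on the circle. Their difference agrees with the one on the line up to a constant.

Weak convergence gives $U_q\to U_{\mu_V}$ in $L^1$ of the circle. It also gives $\max_J(U_q-U_{\mu_V})\le o(1)$, by truncating the logarithm from below and using Dini's theorem. Jensen's inequality and $\int_Jq\le1$ imply $c_N\le o(1)$. Since $\int_Jq$ has a positive limit, we also have $c_N\ge-o(1)$. Hence
\begin{equation}\label{eq:hsmall}
\int\frac{|h(E)|}{1+E^2}\,dE\to0,\qquad \max_Jh\le o(1).
\end{equation}
The Poisson integral of $\ln|\cdot-t|$ at $E+i\eta$ is $\ln|E+i\eta-t|$. Since $q$ and $\varrho$ are continuous, this gives
\begin{equation}\label{eq:point}
\pi^2\,[q(E)-\varrho(E)]=\lim_{\eta\downarrow0}\int\frac{h(E')-h(E)}{(E'-E)^2+\eta^2}\,dE',\qquad E\in J.
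\end{equation}

\emph{Pointwise bounds.} Let $J'\subset J$ be a concentric interval at distance $2d>0$ from the ends of $J$. Take any points $e_N\in J'$ with $q(e_N)\ge\varrho(e_N)$, so that $h(e_N)\ge-C/\alpha$. Fix $\kappa>0$, and let $e_N^*$ maximize $h(E)-\kappa(E-e_N)^2$ over $J$. By Eq.~\eqref{eq:hsmall}, $e_N^*-e_N\to0$ and $h(e_N^*)\to0$.

Evaluate Eq.~\eqref{eq:point} at $e_N^*$. On $|E'-e_N^*|\le d$, the numerator is at most $\kappa(E'-e_N^*)^2$ plus an odd linear term, so this range contributes at most $2d\kappa$. The rest contributes $o(1)$. Since $h(e_N)\le h(e_N^*)$, Eq.~\eqref{eq:h} gives
\[
q(e_N)\le e^{C\beta}q(e_N^*)\le\varrho(e_N)+2d\kappa/\pi^2+o(1).
\]
As $\kappa$ is arbitrary, $\max_{J'}(q-\varrho)\le o(1)$.

In particular $q$ is bounded on $J'$. Weak convergence then gives $h\to0$ uniformly on a smaller concentric interval. Repeating the argument there with minima of $h(E)+\kappa(E-e_N)^2$ gives the matching lower bound near $E_0$.
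\end{proof}

\subsection{Screening equation}

Define $r_N$ by $r_N(y)\,dy=\alpha q_w(E)\,dE$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:r}
r_N\to1\ \text{uniformly for }|y|=o(\alpha),\qquad r_N\le C\ \text{for }|y|\le\alpha/C,\qquad \int r_N=\alpha .
\end{equation}
Fix $b\ge\|f\|_\infty$ and let $0<|\tau|\le1$. By Eq.~\eqref{eq:PB} and Lemma~\ref{lem:max},
\begin{equation}\label{eq:finite}
q_{we^{\tau f}}=q_w\,e^{\tau(f-\chi_{N,\tau})},\qquad |\chi_{N,\tau}|\le b,\qquad
\dd\chi_{N,\tau}=\pi r_N\,\mathsf e_\tau(f-\chi_{N,\tau}).
\end{equation}
Here $\mathsf e_\tau(t)=(e^{\tau t}-1)/\tau$, and we set $\mathsf e_0(t)=t$. At fixed $N$, the source in the last equation is bounded, is $O(y^{-2})$ and has integral zero. So $\chi_{N,\tau}$ is a constant plus a function in $H^1(\R)$.

\begin{lemma}\label{lem:screen}
For $|\tau|\le1$, the equation $\dd\chi=\pi\,\mathsf e_\tau(f-\chi)$ has a solution $\chi_\tau\in H^1\cap L^1$ with $|\chi_\tau|\le b$. If $0\ne\tau_N\to\tau$, then $\chi_{N,\tau_N}\to\chi_\tau$ pointwise.
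\end{lemma}

\begin{proof}
Let $m=\pi e^{2b}$ and $m'=m-\pi e^{-2b}$. The operator $(m+\dd)^{-1}$ is convolution with
\[
R(y)=\frac1\pi\int_0^\infty\frac{t\,e^{-mt}}{t^2+y^2}\,dt .
\]
This kernel is positive, has integral $1/m$, lies in $L^2$ and is $O(y^{-2})$. On $[-b,b]$, the function $\chi\mapsto m\chi+\pi\mathsf e_\tau(f-\chi)$ has slope in $[0,m']$ and values in $[-mb,mb]$. Hence
\[
T\chi=R*[m\chi+\pi\,\mathsf e_\tau(f-\chi)]
\]
maps $\{|\chi|\le b\}$ into itself. It contracts by the factor $m'/m$, both in $L^\infty$ and in $L^1$. Since $T0\in L^1$, its fixed point $\chi_\tau$ lies in $L^1\cap L^\infty$, and then in $H^1$ by the equation.

The function $\chi_{N,\tau_N}$ satisfies the same fixed-point equation, up to an error bounded by $C\,R*|r_N-1|+C|\tau_N-\tau|$. This error tends to zero pointwise by Eq.~\eqref{eq:r}. Indeed, dominated convergence applies on $|y|\le\alpha/C$, and the remaining range contributes $O(1/\alpha)$. By Fatou's lemma, the bounded function $\zeta=\limsup_N|\chi_{N,\tau_N}-\chi_\tau|$ obeys $\zeta\le m'R*\zeta$. Therefore $\zeta=0$.
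\end{proof}

The functional in Eq.~\eqref{eq:Psi} is strictly convex, and its Euler--Lagrange equation is
\begin{equation}\label{eq:screen}
\dd\varphi=\pi\,(e^{f-\varphi}-1).
\end{equation}
So it has a unique minimizer $\varphi_f$, and $\varphi_{\tau f}=\tau\chi_\tau$. If $f$ and $\tilde f$ are both bounded by $b$, then
\begin{equation}\label{eq:env}
\|\varphi_{\tilde f}-\varphi_f\|_\infty\le C_b\|\tilde f-f\|_2,\qquad
\int(e^{\tilde f}-e^f)e^{-\varphi_{\tilde f}}\le\Psi(\tilde f)-\Psi(f)\le\int(e^{\tilde f}-e^f)e^{-\varphi_f}.
\end{equation}
The first bound follows from the contraction and $R\in L^2$. The other two follow by using each minimizer as a trial function in the other problem. In particular, $\Psi(\theta f)$ is differentiable in $\theta$, with derivative $\int fe^{\theta f-\varphi_{\theta f}}$.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Theorem~\ref{thm:dos} and Eqs.~\eqref{eq:tilt} and \eqref{eq:finite} give, for $|\tau|\le1$,
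\begin{equation}\label{eq:laplace}
\ln\mean{e^{\tau F}}=\frac N\alpha\Big[\tau\int fr_N+\int_0^\tau t\,dt\int fr_N\,\mathsf e_t(f-\chi_{N,t})\Big]+O(|\tau|\ln N).
\end{equation}
Note that $N\beta/\alpha\to1$. Set $\tau=1$ and multiply by $\beta$. By Lemma~\ref{lem:screen} and dominated convergence, the limit is $\int_0^1dt\int fe^{tf-\varphi_{tf}}=\Psi(f)$. This applies to every multiple $\theta f$, and the limit is finite and differentiable in $\theta$. The G\"artner--Ellis theorem~\cite{DZ} completes the proof of (i).

For (ii), set $\tau=u\sqrt\beta$ with $u\in\R$ fixed. The error in Eq.~\eqref{eq:laplace} tends to zero. The first term is a deterministic centering, and the second tends to $\frac12u^2\int f(f-\chi_0)$. Since $\hat\chi_0=\pi\hat f/(|k|+\pi)$, this integral equals Eq.~\eqref{eq:var}. Convergence of the Laplace transforms on $\R$ implies convergence in law and of all moments. The centering can therefore be replaced by the mean.
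\end{proof}

%=================================
\section{Counting statistics}\label{sec:count}
%=================================
Let $\Ncal(s)$ be the number of levels with $\beta\Ecal_i\in A=[-s/2,s/2]$, and write $\Psi(s,\theta)=\Psi(\theta\one_A)$. We now reduce the nonlinear, nonlocal equation~\eqref{eq:screen} to the linear equation
\begin{equation}\label{eq:lorentz}
v''(x)=\Big(c^2+\frac{\Lambda}{1+x^2}\Big)v(x),\qquad x\in\R,\quad c>0 .
\end{equation}
Its Jost solution is the one with $e^{cx}v(x)\to1$ as $x\to+\infty$. The Jost function is the Wronskian of $v(x)$ and $v(-x)$ divided by $2c$, namely $\Delta_c(\Lambda)=-v(0)v'(0)/c$. For an integrable potential, the Jost--Pais formula~\cite{JP,GM} identifies it with the Fredholm determinant of the Birman--Schwinger kernel. Here this reads
\begin{equation}\label{eq:JP}
\Delta_c(\Lambda)=\det(1+\Lambda\mathsf K_c)=\prod_{n\ge0}\Big(1+\frac\Lambda{\lambda_n(c)}\Big),\qquad
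\mathsf K_c(x,x')=\frac{e^{-c|x-x'|}}{2c\sqrt{(1+x^2)(1+x'^2)}} .
\end{equation}
The numbers $0<\lambda_0<\lambda_1<\cdots$ are the values of $-\Lambda$ for which Eq.~\eqref{eq:lorentz} has a solution in $L^2(\R)$. The lowest one is
\begin{equation}\label{eq:l0}
\lambda_0(c)=\min_{v\in H^1}\frac{\int(v'^2+c^2v^2)\,dx}{\int v^2(1+x^2)^{-1}\,dx},
\end{equation}
and its minimizer $v_0$ is even and positive. On $(-\lambda_0,\infty)$ the function $\Delta_c$ increases from $0$ to $\infty$. Let $\Lambda(c,\theta)$ be the unique solution of $\Delta_c(\Lambda)=e^\theta$ in this interval.

\begin{theorem}\label{thm:exact}
For all $s>0$ and $\theta\in\R$,
\begin{equation}\label{eq:exact}
\Psi(s,\theta)=2\int_0^{\pi s/4}\Lambda(c,\theta)\,\frac{dc}c .
\end{equation}
Consequently, Eq.~\eqref{eq:intro} holds under (A)--(C).
\end{theorem}

The proof uses a Riccati equation for the resolvent, a device familiar from $\beta$-ensembles with smooth potentials~\cite{ABG,BMT}. The two ends of the window add poles with an unknown residue. We determine it by solving the equation along the imaginary axis.

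\begin{proof}
Let $f=\theta\one_A$, $\varphi=\varphi_f$, $\rho=e^{f-\varphi}$ and $\sigma=\rho-1$. These functions are even, by uniqueness, and $\sigma\in L^1\cap L^\infty$. By Eq.~\eqref{eq:env},
\begin{equation}\label{eq:ds}
\partial_s\Psi=j\equiv(e^\theta-1)\,e^{-\varphi(s/2)},\qquad \Psi(0^+,\theta)=0 .
\end{equation}
Put $\Lambda=js/2$ and $c=\pi s/4$. It suffices to prove that $\Lambda=\Lambda(c,\theta)$.

\emph{Riccati equation.} Extend $\varphi$ to $z=y+i\eta$, $\eta>0$, by the Poisson integral. Equation~\eqref{eq:screen} and the Fourier transform show that
\[
g(z)\equiv i\pi+(\partial_y-i\partial_\eta)\varphi=i\pi+\int\frac{\sigma(t)}{t-z}\,dt .
\]
The boundary value of $g$ is $\varphi'+i\pi\rho$. Since $\varphi\in H^1$, the function $\sigma$ is H\"older continuous away from $\pm s/2$. By the Plemelj--Privalov theorem, so are $\varphi'$ and $\sigma'$. Thus $g$ and $g'$ extend continuously to the real axis away from these two points. There $\rho'=-\varphi'\rho$, so the function
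\[
Q=\tfrac12g'+\tfrac14g^2
\]
has $\operatorname{Im}Q=\frac\pi2(\rho'+\varphi'\rho)=0$. By Schwarz reflection, $Q$ is holomorphic in $\mathbb C\setminus\{\pm s/2\}$.

The distributional derivative of $\sigma$ is $j(\delta_{-s/2}-\delta_{s/2})-\varphi'\rho$, and $\varphi'\rho\in L^2$. Also $\sigma\in L^4$. H\"older's inequality gives
\[
g'(z)=\frac{js}{z^2-s^2/4}+O(\eta^{-1/2}),\qquad g(z)=i\pi+O(\eta^{-1/4}).
\]
Hence $Q_0=Q+\pi^2/4-\Lambda/(z^2-s^2/4)$ is bounded by $C(|\eta|^{-1/2}+|\eta|^{-1/4})$ in both half-planes. Let $d$ be the distance from $z$ to $\{\pm s/2\}$. Averaging over the disc of radius $d/2$ about $z$ gives $|Q_0(z)|\le C(d^{-1/2}+d^{-1/4})$. So both singularities are removable and $Q_0$ vanishes at infinity. By Liouville's theorem,
\begin{equation}\label{eq:riccati}
\tfrac12g'+\tfrac14g^2=-\frac{\pi^2}4+\frac{\Lambda}{z^2-s^2/4}.
\end{equation}

\emph{The residue.} For $x\ge0$, define
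\[
v(x)=\exp\big[\tfrac12\varphi(isx/2)-cx\big]>0 .
\]
By evenness, $\partial_y\varphi=0$ on the imaginary axis, so $v'/v=\frac{is}4\,g(isx/2)$. Equation~\eqref{eq:riccati} then becomes Eq.~\eqref{eq:lorentz}. Since $\varphi(i\eta)\to0$ as $\eta\to\infty$, $v$ is the Jost solution. At the origin $g=i\pi\rho(0)$, so $v'(0)/v(0)=-c\rho(0)$. Therefore
\[
\Delta_c(\Lambda)=v(0)^2\rho(0)=e^{\varphi(0)}\rho(0)=e^\theta .
\]
Finally, Green's identity with the ground state $v_0$ gives
\[
(\Lambda+\lambda_0)\int_0^\infty\frac{v\,v_0}{1+x^2}\,dx=-v'(0)v_0(0)>0 .
\]
Thus $\Lambda>-\lambda_0$, and $\Lambda=\Lambda(c,\theta)$.
\end{proof}

\subsection{Gap probability}

As $\theta\to-\infty$, $\Lambda(c,\theta)$ decreases to $-\lambda_0(c)$. By monotone convergence,
\begin{equation}\label{eq:G}
G(s)\equiv-\lim_{\theta\to-\infty}\Psi(s,\theta)=2\int_0^{\pi s/4}\lambda_0(c)\,\frac{dc}c .
\end{equation}
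This one function describes gaps below, at and above the critical scale.

\begin{theorem}\label{thm:gap}
Assume (A)--(C). For every sequence $s_N>0$ with $s_N=o(N\beta)$,
\begin{equation}\label{eq:gap}
\ln\mathrm P\big(\Ncal(s_N)=0\big)=-(1+o(1))\,\frac{G(s_N)}\beta .
\end{equation}
Moreover, $G(s)=s+o(s)$ as $s\to0$, and
\begin{equation}\label{eq:Glarge}
G(s)=\frac{\pi^2s^2}{16}+\frac{\pi s}2-\frac12\ln s+\const+O(1/s)\qquad\text{as }s\to\infty .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Asymptotics of $G$.} Since $\operatorname{tr}\mathsf K_c=\pi/(2c)$, we have $\lambda_0\ge2c/\pi$. The trial function $e^{-c|x|}$ in Eq.~\eqref{eq:l0} gives $\lambda_0\le(1+o(1))2c/\pi$ as $c\to0$. This proves $G(s)=s+o(s)$.

For large $c$, put $X=\sqrt{1+x^2}$ and let $u>0$ solve $u'/u=-cx/X+\omega$. Then
\begin{equation}\label{eq:barta}
X^2\,(c^2-u''/u)=c^2+c/X+2cxX\omega-X^2(\omega'+\omega^2).
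\end{equation}
Choose $\omega=\omega_1+\omega_2/c$, where
\[
\omega_1=\frac{x}{2X^2(X+1)},\qquad \omega_2=\frac{X^2(\omega_1'+\omega_1^2)-\frac14}{2xX}.
\]
Both functions are smooth, because $\omega_1'(0)=\frac14$. They and their derivatives are $O(X^{-2})$. The right side of Eq.~\eqref{eq:barta} is then $c^2+c-\frac14+O(1/c)$, uniformly in $x$. Integration by parts shows that $\lambda_0$ is the average of the left side with the positive weight $uv_0/X^2$. So $\lambda_0=c^2+c-\frac14+O(1/c)$, and Eq.~\eqref{eq:Glarge} follows.

\emph{Reduction to mean-field theory.} Let $A=[-s_N/2,s_N/2]$. For $\theta\le0$, write $q_{we^{\theta\one_A}}=q_we^{\theta\one_A-\varphi_{N,\theta}}$. By Lemma~\ref{lem:max}, $\theta\le\varphi_{N,\theta}\le0$. The gap probability is the limit of $\mean{e^{\theta\Ncal}}$ as $\theta\to-\infty$, and Theorem~\ref{thm:dos} holds uniformly in $\theta\le0$. By Eq.~\eqref{eq:tilt}, $-\beta\ln\mathrm P(\Ncal=0)=(1+o(1))G_N$, where
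\begin{equation}\label{eq:GN}
G_N=\lim_{\theta\to-\infty}\alpha\big(\mathcal F[w]-\mathcal F[we^{\theta\one_A}]\big)=\int_{-\infty}^0d\theta\int_Ar_N\,e^{\theta-\varphi_{N,\theta}}\,dy .
\end{equation}
By passing to subsequences, we may assume that $s_N$ has a limit in $[0,\infty]$. The displaced charge $\sigma=r_N(e^{\theta\one_A-\varphi_{N,\theta}}-1)$ has integral zero. It lies in $[-r_N,0]$ on $A$ and is nonnegative elsewhere.

\emph{Bounded $s_N$.} The positive part of $\sigma$ has mass at most $Cs_N$. Let $I$ be a unit interval at distance one from $A$. Then $\int_I(-\varphi_{N,\theta})\le C\int_I\sigma\le Cs_N$. For $y\in A$,
\[
-\varphi_{N,\theta}(y)+\int_I\varphi_{N,\theta}=\int\Big[\ln|y-y'|-\int_I\ln|t-y'|\,dt\Big]\sigma(y')\,dy' .
\]
The bracket is bounded above, and its modulus has integral at most $C\sqrt{s_N}$ over $y'\in A$. Hence $0\le-\varphi_{N,\theta}\le C\sqrt{s_N}$ on $A$, uniformly in $\theta$.

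If $s_N\to0$, this gives $G_N=(1+o(1))s_N$. If $s_N=s$ is constant, it allows dominated convergence in Eq.~\eqref{eq:GN}, and Lemma~\ref{lem:screen} gives $G_N\to\int_{-\infty}^0\partial_\theta\Psi\,d\theta=G(s)$. The case $s_N\to s>0$ follows because the gap probability is monotone in $s$ and $G$ is continuous.

\emph{Divergent $s_N$.} For a neutral charge put
\[
\mathcal I(\sigma)=-\iint\ln|y-y'|\,\sigma(y)\sigma(y')=\pi(\sigma,\dd^{-1}\sigma).
\]
The function $\psi=\pi(s_N^2/4-y^2)_+^{1/2}$ satisfies $\dd\psi=\pi$ on $A$ and $\int\psi=\pi^2s_N^2/8$. For $|\theta|\ge\max\psi$, Eq.~\eqref{eq:excess} and completion of the square give
\[
G_N\ge\tfrac12\mathcal I(\sigma)+|\theta|\int_A(r_N+\sigma)\ge\int\psi r_N-\frac1{2\pi}(\psi,\dd\psi)=(1+o(1))\frac{\pi^2s_N^2}{16}.
\]
In the last step we used Eq.~\eqref{eq:r} and $s_N=o(\alpha)$.

For the upper bound, let $\sigma_0$ be the charge $-\dd\psi/\pi$ for a window of length one. It equals $-1$ for $|y|<\frac12$ and $|y|(y^2-\frac14)^{-1/2}-1$ elsewhere, and $\mathcal I(\sigma_0)=\pi^2/8$. Truncate and renormalize its positive part. This gives a bounded, compactly supported, neutral $\sigma_1$ whose energy is as close to $\pi^2/8$ as we wish.

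Use in Eq.~\eqref{eq:excess} the trial density whose displaced charge is $-r_N$ on $A$ and $(1+o(1))\sigma_1(y/s_N)$ outside $A$. The constant factor is fixed by neutrality. This density vanishes on $A$, so it bounds $G_N$ from above. By Eq.~\eqref{eq:r}, it contributes $O(s_N)$ through the entropy and $\frac12s_N^2[\mathcal I(\sigma_1)+o(1)]$ through the energy. Thus $G_N=(1+o(1))\pi^2s_N^2/16$, which is $(1+o(1))G(s_N)$ by Eq.~\eqref{eq:Glarge}.
\end{proof}

There is an independent check. At fixed $\beta$, Valk\'o and Vir\'ag~\cite{VVgap} proved that the logarithm of the probability of a gap of $L$ spacings in the bulk limit is
\[
-\frac{\beta\pi^2L^2}{16}-\Big(1-\frac\beta2\Big)\frac{\pi L}2+\frac14\Big(\frac\beta2+\frac2\beta-3\Big)\ln L+O_\beta(1).
\]
With $L=s/\beta$, its $s$-dependent terms of order $1/\beta$ are the three growing terms of Eq.~\eqref{eq:Glarge}, although the limits are taken in the opposite order.

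\subsection{Number variance}

Theorem~\ref{thm:univ}(ii) allows a sharp window. Under (A)--(C) and $\beta\ln^2N\to0$, for fixed $s$,
\begin{equation}\label{eq:nv}
\beta\operatorname{Var}\Ncal(s)\to\frac2\pi\int_0^\infty\frac{1-\cos ks}{k(k+\pi)}\,dk=
\begin{cases}
s-s^2\ln(1/s)+O(s^2),&s\to0,\\[3pt]
\dfrac2{\pi^2}\,[\ln(\pi s)+\gamma_{\mathrm E}]+o(1),&s\to\infty,
\end{cases}
\end{equation}
where $\gamma_{\mathrm E}$ is Euler's constant. A superposition of $1/\beta$ equal GOE spectra, as in Ref.~\cite{Roy}, has the same leading behavior at both ends. Its correction at small $s$ is $O(s^2)$, however, so it is not the exact law.

%=================================
\section{Mapping to the Anderson model}\label{sec:anderson}
%=================================
Kritchevski, Valk\'o and Vir\'ag~\cite{KVV} found the weak-disorder limit of the one-dimensional Anderson model at a bulk energy off the band center. In this limit the length is a fixed multiple of the localization length. The number of levels in a window then differs by at most one from $a_t/2\pi$, where, in suitable units,
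\begin{equation}\label{eq:sde}
da_t=4c\,dt+2\sqrt2\,\sin(a_t/2)\,dW_t,\qquad a_0=0 .
\end{equation}
Here $W$ is a Brownian motion, and $t$ is proportional to the length divided by the localization length. The window holds $2c/\pi$ levels per unit of $t$ on average.

\begin{theorem}\label{thm:anderson}
For $c>0$ and $\theta\in\R$, the diffusion~\eqref{eq:sde} satisfies
\[
\lim_{t\to\infty}\frac1t\ln\mean{e^{\theta a_t/2\pi}}=\Lambda(c,\theta).
\]
\end{theorem}

\begin{proof}
Let $v$ be the Jost solution with $\Lambda=\Lambda(c,\theta)$. By the proof of Theorem~\ref{thm:exact}, $v>0$ on $[0,\infty)$. On that half-line the Wronskian gives $[v(-x)/v(x)]'=2ce^\theta/v(x)^2$. It follows that $\xi(x)=e^{-cx}v(-x)$ is positive on $\R$, with $\xi(-\infty)=1$ and $\xi(+\infty)=e^\theta$.

This function solves $\xi''+2c\xi'=\Lambda\xi/(1+x^2)$. As it is bounded,
\[
\xi'(x)=\Lambda\int_{-\infty}^xe^{-2c(x-x')}\frac{\xi(x')}{1+x'^2}\,dx' .
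\]
Hence $(1+x^2)\xi'/\xi\to\Lambda/(2c)$ as $x\to\pm\infty$.

For $0<a<2\pi$, set $x=-\cot(a/2)$ and $u(a)=\xi+\xi'/(2c)$. Then
\[
\partial_au=\frac{\Lambda\xi}{4c},\qquad \partial_a^2u=\frac{\Lambda(1+x^2)\xi'}{8c},\qquad
4\sin^2(a/2)\,\partial_a^2u+4c\,\partial_au=\Lambda u .
\]
So $u$ passes monotonically from $1$ to $e^\theta$. The limits of $u$, $\partial_au$ and $\partial_a^2u$ at $2\pi$ are $e^\theta$ times those at $0$. The rule $u(a+2\pi)=e^\theta u(a)$ therefore extends $u$ to a $C^2$ eigenfunction of the generator of Eq.~\eqref{eq:sde}. It lies between two positive multiples of $e^{\theta a/2\pi}$, and $|\partial_au|\le Cu$.

The coefficients in Eq.~\eqref{eq:sde} are bounded, so $a_t$ has Gaussian tails. By It\^o's formula, $e^{-\Lambda t}u(a_t)$ is a martingale. Thus $\mean{u(a_t)}=e^{\Lambda t}$, which proves the claim.
\end{proof}

The substitution $c=\frac{\pi s}4\sqrt{k/N}$ turns Eq.~\eqref{eq:exact} into
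\begin{equation}\label{eq:map}
\frac1\beta\,\Psi(s,\theta)=\int_0^N\frac{dk}{\beta k}\;\Lambda\Big(\frac{\pi s}4\sqrt{\frac kN},\,\theta\Big).
\end{equation}
This identity can be read in the lattice picture of Refs.~\cite{DGK,Roy}, with $V=E^2$ and $E_0=0$. In that picture, the hopping near site $k$ is proportional to $\sqrt k$ and the localization length is of order $\beta k$. The $s/\beta$ levels of the window are spread with density $s/(2\beta\sqrt{kN})$ per site. A stretch of $\beta k$ sites thus holds $\frac s2\sqrt{k/N}=2c/\pi$ of them. Equation~\eqref{eq:map} is the sum of the generating functions of independent Anderson chains with these parameters. Every part of the lattice contributes, and each part enters with the Anderson law $\Lambda$.

%=================================
\section{Discussion}\label{sec:discuss}
%=================================
Under (A)--(C), the level statistics on the critical scale $\Ecal_c\sim1/\beta$ is governed by the single functional~\eqref{eq:Psi}. The potential enters only through the local density used for unfolding. For one window, the functional is given exactly by Eq.~\eqref{eq:exact}. The Lorentzian well plays here the role that the sine kernel plays for the classical ensembles: its spectrum determines the counting statistics to leading exponential order.

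The equivalence with independent Anderson chains was proposed for the Gaussian model, whose tridiagonal matrix has independent entries. The derivation above uses no matrix model. The generating function~\eqref{eq:map} is thus a property of logarithmic repulsion at small $\beta$, shared by all potentials in our class.

Our results have definite limits. The counting and gap probabilities are obtained without prefactors. The range $1/\ln N\lesssim\beta\ll1$, which lies at the boundary $\gamma=0$ of the nonergodic phase, is not covered. Equation~\eqref{eq:map} is an identity for level counts and makes no claim about eigenvectors. Finally, Theorem~\ref{thm:dos} remains valid at the spectral edges, where it reduces the counting problem to Eq.~\eqref{eq:PB}. We have not analyzed that equation near an edge, and doing so would be a natural next step.

\end{document}
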